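\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{examp}{Example}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nlin}{\mathcal{N}_{\mathrm{lin}}}
\newcommand{\Nxi}{\mathcal{N}_{\xi}}
\newcommand{\Dlay}{D_{\mathrm{lay}}}

\begin{document}

\title{Multi-Server Coded Caching with\\ Topology-Oblivious Relays and Caches}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study coded caching over arbitrary networks and ask which parts of the system must be adapted to the topology. First, consider an acyclic wired network in which every path has at most $h$ nodes with two or more inputs. We show that static random linear coding at the internal nodes, over a large field and with coefficients known at the end points, reproduces every routing strategy and every scalar linear code over a fixed subfield. The delay grows by a factor of at most $h+1+o(1)$. For a prescribed demand vector without caches, this factor cannot be improved in general, even by nonlinear end-to-end coding. Second, consider any wired or noisy network with $K$ users, $N\ge K$ long files, and equal user caches of size $M$. Under the Maddah-Ali--Niesen placement with integer $KM/N$, it is exactly optimal to multicast the usual coded packets by a code that ignores the caches. For every $M$, this layered scheme is within a factor of $16$ of all schemes, including those with coded, topology-dependent placement. Finally, within a factor of $28$, the optimal delay equals $1-M/N$ times the delay of the same network with no caches and only $\lceil N/M\rceil$ files.
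\end{abstract}

\section{Introduction}

Memory close to the users is cheap, while network capacity at peak hours is not. Maddah-Ali and Niesen \cite{MN} showed how to trade one for the other on a shared link. If each of $K$ users stores a fraction $M/N$ of the library, one coded packet can serve $t+1$ users, where $t=KM/N$. Their scheme is optimal within a factor close to two \cite{YMA}, and the approach extends to tree networks \cite{MNdec}.

Shariatpanahi, Motahari and Khalaj \cite{SMK} asked how a general topology changes the best placement and delivery. They connected $L$ servers to the users through a network and designed a scheme for each of three classes, called dedicated, flexible and linear. In flexible networks the internal nodes know the topology and route accordingly, and up to $L(t+1)$ users are served at once. In linear networks the nodes blindly form random linear combinations, and their scheme serves up to $L+t$ users. Their placement also changes with the class. This leaves two questions for an arbitrary topology. How much is lost if the internal nodes ignore it? How much is lost if the caches ignore it?

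On the first question, random linear coding is optimal for a single multicast \cite{Ho}. For three unicast sessions it can be combined with alignment at the end points, under conditions on the graph \cite{Das,Meng}. Work on cache-aided linear networks has mostly assumed a generic transfer matrix. There the gain $L+t$ is optimal for one-shot linear delivery with uncoded placement \cite{LBE}, while alignment gives a gain of order $\min(K,L(t+1))$ on time-varying Gaussian channels \cite{HND}. The entries of the transfer matrix of a general graph are algebraically dependent, so these results do not apply to it.

On the second question, the closest work is by Naderializadeh, Maddah-Ali and Avestimehr \cite{NMA}. They state that a network-independent placement is within a factor of $24$ of the optimum on every memoryless network. Their optimum is restricted in two ways: the placement is uncoded, and the delivery is assumed to consist of multicast messages decoded without the caches. Without these restrictions, such a layered design is known to be order-optimal on particular channels, for example at high signal-to-noise ratio in \cite{HND,JLEC}. With unequal caches, joint cache and channel coding can outperform it \cite{TW}.

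In this paper we bound both losses on every topology. For the internal nodes, we compare random coding over a large field with routing or linear coding over a fixed subfield. The loss is at most the depth of the network plus one, and this is tight for a prescribed demand vector without caches. For equal caches and $N\ge K$, we remove both restrictions of \cite{NMA} and obtain a factor of $16$. Layering itself costs nothing under the placement of \cite{MN}. The same argument shows that, up to a constant and the local gain $1-M/N$, caches act exactly as a reduction of the library from $N$ files to $N/M$ files.

Several ingredients have antecedents. Signaling along monomials comes from interference alignment \cite{CJ}, and its use over a subfield of a static finite-field channel from \cite{KJ}. At depth one, our factor of two parallels ergodic alignment \cite{NGJV} and alignment for compound broadcast channels \cite{GJW,MA}. The factor for general depth is an analogue of the random self-reducibility of low-degree polynomials \cite{BF}. Our separation lemma extends to overlapping groups the known equivalence between complementary side information and a common message \cite{Tuncel,KS}.

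We write $[K]=\{1,\dots,K\}$, $\F_q$ for the field with $q$ elements, and $\oplus$ for bitwise addition. For a vector $\mathbf a$ of nonnegative integers, $|\mathbf a|=\sum_i a_i$ and $z^{\mathbf a}=\prod_i z_i^{a_i}$. Throughout, $\gamma=M/N$ and $x=KM/N$.

Section \ref{sec:model} gives the model, and Section \ref{sec:main} states and discusses the results. Sections \ref{sec:random}--\ref{sec:place} and Appendix A contain the proofs. Section \ref{sec:conc} concludes.

\section{Model and Assumptions}\label{sec:model}

There are $L$ servers, each holding the independent uniform files $W_1,\dots,W_N$ of $F$ bits. They therefore act as one encoder. Each of $K$ users has a cache of $MF$ bits, and no other node has a cache. As in \cite{SMK}, we assume $N\ge K$ unless stated otherwise. We use three kinds of networks.

\begin{itemize}
\item \textbf{General Networks.} A \emph{mode} is a channel from the servers to the $K$ users, together with a duration. A general network is a collection of modes. Modes may be run one after another, independently, and the result is again a mode. For example, a mode may be a block of uses of a noisy broadcast channel, or of a relay network with specified relay operations. The mode may depend on the demands but not on the file contents. We assume that a common message can be sent to all users at a positive rate. The three classes of \cite{SMK} and the two below are special cases.

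\item \textbf{Topology-Aware Linear Networks.} Take a directed acyclic graph whose links carry one bit per unit time. Each server and each user is attached by one link. A node with one input copies it. A node with two or more inputs is a \emph{mixing node}, and each of its outputs is a linear combination of its inputs. The \emph{depth} $h$ is the largest number of mixing nodes on a path from a server to a user.

Let $\theta$ list the $\nu$ coefficients of all mixing nodes. In one slot the users receive $\mathbf H(\theta)\mathbf s$, where $\mathbf s$ is the vector of server symbols. Each entry of $\mathbf H(\theta)$ is a sum over paths of products of coefficients \cite{KM}, and so has degree at most $h$ in $\theta$. Fix a finite field $\F_0$ of characteristic two. In the network $\Nlin$, any $\theta\in\F_0^\nu$ may be chosen in each slot, and a slot lasts $\log_2|\F_0|$ time units. This includes routing.

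\item \textbf{Random Networks.} On the same graph, let $q=|\F_0|^r$ and draw $\xi$ uniformly from $\F_q^\nu$, once. The network $\Nxi$ uses $\mathbf H(\xi)$ in every slot, and a slot lasts $\log_2q$ time units. The internal nodes need no information about the graph or the demands. The servers and users know the graph and $\xi$. (Nonzero scalars at single-input nodes would change nothing, since the next mixing node or user absorbs them.)
\end{itemize}

A scheme consists of placement functions $Z_k(W_1,\dots,W_N)$ and, for each demand vector $\mathbf d\in[N]^K$, a mode, an encoder and $K$ decoders. User $k$ estimates $W_{d_k}$ from $Z_k$ and its channel output. All these maps may be nonlinear and may depend on the network. A delay $D$ is \emph{achievable} if, for every $\epsilon>0$ and all large $F$, some scheme has duration at most $(D+\epsilon)F$ and error probability at most $\epsilon$ for every $\mathbf d$. The infimum is $D^*(N,M)$. This is the coding delay of \cite{SMK} in units of $F/m$ slots, with vanishing error allowed. For every $g\ge1$, including $g<K$, let $D_0(g)=D^*(g,0)$.

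We also need a problem with neither caches nor demands. For $1\le s\le K$, each $s$-subset $S$ of the users wants an independent message of $F/\binom Ks$ bits. Let $G_s$ be the least achievable delay for this multicast problem. Then
\begin{equation}\label{eq:mono}
G_1\le G_2\le\dots\le G_K<\infty,\qquad G_2\le 2G_1 .
\end{equation}
For the first claim, divide the message of $S$ equally among its supersets of size $s+1$. For the second, send the message of each pair separately to its two members.

\begin{rem}\label{rem:conv}
In the proofs, the servers and users may share randomness. The number of demand vectors is fixed, so some realization has vanishing error for all of them. Adding a fresh shared uniform string to each message makes the messages independent and uniform. Hence a code can also carry dependent, nonuniform or shorter messages. Each construction below calls a number of codes that does not grow with $F$. The total error therefore vanishes, and we may ignore the rounding of lengths.
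\end{rem}

\section{Main Results: Review and Discussion}\label{sec:main}

We begin with the internal nodes.

\begin{examp}
A node should forward $s_1$, but it sends $s_1+zs_2$ instead, where $1,z,\dots,z^{r-1}$ is a basis of $\F_{2^r}$ over $\F_2$ and $r$ is even. Let both servers use only the even powers of $z$ in this basis. The unwanted term then occupies only the odd powers, and the user reads $s_1$ from the even ones. The intended routing is restored at half the rate.
\end{examp}

The same can be done for all nodes of a graph at once, and the loss grows only linearly with the depth.

\begin{thm}\label{thm:random}
Fix a graph of depth $h$, the field $\F_0$, and $\epsilon>0$. With probability tending to one as $r\to\infty$, the following holds. Every mode of $\Nlin$ of duration $T$ can be reproduced exactly on $\Nxi$ in time $(h+1+\epsilon)T+c$, where $c$ does not depend on the mode. Only $\F_0$-linear operations at the individual servers and users are needed. In particular, for all $N$ and $M$, the optimal delays of the two networks satisfy
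\[
D^*_{\xi}(N,M)\le(h+1+\epsilon)\,D^*_{\mathrm{lin}}(N,M).
\]
\end{thm}
\begin{proof}
See Section \ref{sec:random}.
\end{proof}

The servers do not cooperate in this construction. It therefore applies also when they hold different messages, for example to any number of unicast sessions.

\begin{examp}
Let $t=KM/N\ge1$ be an integer with $L(t+1)\le K$. By \cite[Theorem 2]{SMK}, routing on a flexible network achieves the delay $\frac{K-t}{L(t+1)}$. On every flexible network of depth $h$, random coding over a large field therefore achieves
\[
(h+1+\epsilon)\,\frac{K-t}{L(t+1)} .
\]
Thus the multiplicative gain survives at bounded depth, whatever dependencies the graph creates in $\mathbf H$. The independent-entry model of \cite{SMK} is the case $h=1$ in which each user has a mixing node fed by all servers. That case is a finite-field counterpart of \cite{HND}.
\end{examp}

The factor $h+1$ for reproducing a mode cannot be lowered in general.

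\begin{thm}\label{thm:tight}
For every $h\ge1$ and $\epsilon>0$, there are a graph of depth $h$ and a demand vector with the following property at $M=0$. Routing serves this demand vector with delay $1$. If all mixing coefficients are nonzero, then over any finite field every end-to-end code needs delay at least $h+1-\epsilon$ to serve it.
\end{thm}
\begin{proof}
See Appendix A.
\end{proof}

Over a large field, random coefficients are all nonzero with high probability. Note that Theorem \ref{thm:tight} concerns one demand vector. We do not prove that the factor is tight for the worst-case delay $D^*$.

We turn to the caches. For an integer $t=KM/N<K$, the placement of \cite{MN} splits each file into equal subfiles $W_{n,\tau}$, indexed by the $t$-subsets $\tau$ of $[K]$. User $k$ stores those with $k\in\tau$. The \emph{layered scheme} forms the packet $\bigoplus_{k\in S}W_{d_k,S\setminus\{k\}}$ for each $(t+1)$-subset $S$. It passes these packets to a multicast code that knows neither the caches nor the demands. With memory sharing, its delay $\Dlay(M)$ is the piecewise-linear curve through $(N,0)$ and the points
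\[
\left(\frac{tN}{K},\ \frac{K-t}{t+1}\,G_{t+1}\right),\qquad t=0,\dots,K-1 .
\]
One might expect to do better by using the caches to cancel interference in the channel output. This never helps.

\begin{thm}\label{thm:sep}
Consider any general network, with $N\ge K$ and an integer $t=KM/N<K$. Under the placement of \cite{MN}, the least delay over all delivery schemes is exactly $\frac{K-t}{t+1}G_{t+1}$.
\end{thm}
\begin{proof}
See Section \ref{sec:sep}.
\end{proof}

Changing the placement can help, but only by a constant factor.

\begin{thm}\label{thm:universal}
For every general network, every $N\ge K$ and every common cache size $0\le M\le N$,
\[
\tfrac1{16}\Dlay(M)\le D^*(N,M)\le\Dlay(M).
\]
\end{thm}
\begin{proof}
See Section \ref{sec:place}.
\end{proof}

\begin{examp}
Take a dedicated network with two users per server and $M=N/2$. A placement adapted to the pairs achieves delay $1/2$ \cite[Theorem 1]{SMK}. In the layered scheme, each server must carry every packet whose set $S$ meets its pair. As $K\to\infty$, these packets have total size $3/4$ of a file. So the constant $16$ cannot be replaced by a number below $3/2$.
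\end{examp}

Applying Theorem \ref{thm:universal} to $\Nlin$, and then Theorem \ref{thm:random} to the multicast code, gives the following.

\begin{cor}
Fix a graph of depth $h$, the field $\F_0$, and $\epsilon>0$. With probability tending to one as $r\to\infty$, the layered scheme on $\Nxi$ has delay at most $\big(16(h+1)+\epsilon\big)D^*_{\mathrm{lin}}(N,M)$ for all $N\ge K$ and all $M$.
\end{cor}

In this system, only the multicast encoders and decoders at the end points depend on the topology. Our last result removes the caches from the problem.

\begin{thm}\label{thm:library}
For every general network, every $N\ge K$ and every common cache size $0<M<N$,
\[
\frac1{28}\Big(1-\frac MN\Big)D_0\Big(\Big\lceil\frac NM\Big\rceil\Big)\le D^*(N,M)\le\Big(1-\frac MN\Big)D_0\Big(\Big\lceil\frac NM\Big\rceil\Big).
\]
\end{thm}
\begin{proof}
See Section \ref{sec:place}.
\end{proof}

On a shared link $D_0(g)=\min(g,K)$, and we recover the familiar order of the delay in \cite{MN}. On a linear network with any fixed matrix, $D_0(g)$ is the delay of a compound broadcast channel with at most $g$ user groups, under the worst grouping. In general, every code or converse for the cacheless problem now gives one for caching with arbitrary placement.

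\section{Random Networks: Details}\label{sec:random}

We prove Theorem \ref{thm:random}. If $h=0$, there is only copying and nothing to prove, so let $h,\nu\ge1$. The idea is to expand $\mathbf H(\xi)$ around the desired coefficients and to signal only in degrees divisible by $h+1$.

Let $\mu_n=\binom{n+\nu}{\nu}$ be the number of monomials of degree at most $n$ in $\nu$ variables. Choose the largest $n$ with $\mu_n\le r-\sqrt r$. As $r\to\infty$, we have $n\to\infty$ and $\mu_{n+1}/\mu_n\to1$. Hence
\begin{equation}\label{eq:mu}
\mu_{n-2h}=(1-o(1))\,r .
\end{equation}

\begin{lem}\label{lem:indep}
With probability at least $1-r|\F_0|^{-\sqrt r}$, the following holds for all $\theta\in\F_0^\nu$ simultaneously. The elements $(\xi-\theta)^{\mathbf a}$ with $|\mathbf a|\le n$ are linearly independent over $\F_0$.
\end{lem}
\begin{proof}
A dependence gives a nonzero polynomial over $\F_0$ of degree at most $n$ that vanishes at $\xi$. There are fewer than $|\F_0|^{\mu_n}$ such polynomials. By the Schwartz--Zippel lemma, each vanishes at $\xi$ with probability at most $n/q\le r|\F_0|^{-r}$. The union bound completes the proof.
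\end{proof}

Assume this event, fix $\theta\in\F_0^\nu$, and put $z=\xi-\theta$. Define
\[
\mathcal A=\{\mathbf a:\ |\mathbf a|\le n-h,\ \ |\mathbf a|\equiv0 \bmod (h+1)\}.
\]
We reproduce $|\mathcal A|$ slots of $\Nlin$ with coefficients $\theta$ in one slot of $\Nxi$.

\textbf{Transmission Strategy:} Index those slots by $\mathcal A$, and let $\mathbf s_{\mathbf a}\in\F_0^L$ be their inputs. The servers send $\sum_{\mathbf a\in\mathcal A}\mathbf s_{\mathbf a}z^{\mathbf a}\in\F_q^L$. Each server needs only its own symbols to form its entry.

\textbf{Correctness Proof:} The entries of $\mathbf H$ have degree at most $h$. Therefore
\[
\mathbf H(\xi)=\mathbf H(\theta+z)=\mathbf H(\theta)+\sum_{1\le|\mathbf b|\le h}\mathbf H_{\mathbf b}z^{\mathbf b}
\]
for some matrices $\mathbf H_{\mathbf b}$ over $\F_0$. The received vector is
\[
\sum_{\mathbf a\in\mathcal A}\mathbf H(\theta)\mathbf s_{\mathbf a}\,z^{\mathbf a}
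+\sum_{\mathbf a\in\mathcal A}\ \sum_{1\le|\mathbf b|\le h}\mathbf H_{\mathbf b}\mathbf s_{\mathbf a}\,z^{\mathbf a+\mathbf b}.
\]
Every monomial here has degree at most $n$. By Lemma \ref{lem:indep}, each user can find the coefficients of these monomials in its received symbol. No degree in the second sum is divisible by $h+1$. Thus, for $\mathbf a\in\mathcal A$, the coefficient of $z^{\mathbf a}$ at user $k$ is exactly the $k$th entry of $\mathbf H(\theta)\mathbf s_{\mathbf a}$.

\textbf{Delay:} Let $J$ be the largest multiple of $h+1$ not exceeding $n-h$, so that $J\ge n-2h$. The number of monomials of degree exactly $j$ is nondecreasing in $j$. Rounding each degree $j\le J$ up to a multiple of $h+1$ gives $(h+1)|\mathcal A|\ge\mu_J\ge\mu_{n-2h}$. By (\ref{eq:mu}), $r/|\mathcal A|\le h+1+\epsilon$ for large $r$.

Finally, sort the slots of a given mode by their value of $\theta$, and reproduce them in batches of $|\mathcal A|$. A slot of $\Nxi$ lasts as long as $r$ slots of $\Nlin$. There is at most one incomplete batch for each $\theta$. The theorem follows with $c=|\F_0|^\nu\log_2q$. \hfill$\blacksquare$

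\begin{rem}
The proof also covers vector linear codes with $b\times b$ coefficient matrices over $\F_0$, provided the random nodes use uniform $b\times b$ matrices over $\F_q$. The transfer matrix still has degree at most $h$ in the $\nu b^2$ entries.
\end{rem}

\section{Separation: Details}\label{sec:sep}

Define the \emph{side-information problem of order $s$} as follows. For each $s$-subset $S$ and each $k\in S$, there is an independent uniform message $U_{S,k}$ of $\ell=F/\binom Ks$ bits. It is wanted by user $k$ and known to the users in $S\setminus\{k\}$.

\begin{lem}\label{lem:sep}
On every general network, the least achievable delay of this problem is $G_s$.
\end{lem}
\begin{proof}
Multicasting $\bigoplus_{k\in S}U_{S,k}$ to each $S$ achieves $G_s$.

Conversely, take a code for the side-information problem with error probability at most $\epsilon$ and decoders $\psi_k$. We use it to multicast messages $V_S$ of $\ell-\sqrt F$ bits to users who have no side information. For all $S$ and $k\in S$, draw independent uniformly random functions
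\[
\phi_{S,k}:\{0,1\}^{\ell-\sqrt F}\to\{0,1\}^{\ell},
\]
known to everyone. The servers run the given code on $U_{S,k}=\phi_{S,k}(V_S)$. For any fixed values of the $V_S$, these inputs are independent and uniform.

User $k$ receives $Y_k$ and tests every candidate $v=(v_S)_{S\ni k}$. A candidate determines both the side information of user $k$ and the output that its decoder should produce. The user accepts $v$ if these are consistent:
\begin{equation}\label{eq:test}
\psi_k\Big(Y_k,\ \big(\phi_{S,j}(v_S)\big)_{S\ni k,\ j\in S\setminus\{k\}}\Big)=\big(\phi_{S,k}(v_S)\big)_{S\ni k}.
\end{equation}
With probability at least $1-\epsilon$, every user accepts its true candidate.

Fix the true messages, and a false candidate that is wrong exactly on a nonempty family $\mathcal S$ of sets. The strings $\phi_{S,k}(v_S)$, $S\in\mathcal S$, are independent and uniform. They were not used by the encoder, and the left side of (\ref{eq:test}) involves only $Y_k$ and functions $\phi_{S,j}$ with $j\ne k$. They are therefore independent of that left side. Hence the candidate is accepted with probability at most $2^{-\ell|\mathcal S|}$.

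There are at most $2^{(\ell-\sqrt F)|\mathcal S|}$ candidates for each $\mathcal S$. Summing over $\mathcal S$ and $k$, the error probability is at most $\epsilon+K2^{2^K}2^{-\sqrt F}$. The duration is unchanged and the rate loss vanishes, so the delay is at least $G_s$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sep}]
The layered scheme achieves the stated delay. For the converse, let $d_k=k$ and set $U_{S,k}=W_{k,S\setminus\{k\}}$ for $|S|=t+1$ and $k\in S$. Reveal all other subfiles to everyone, as shared randomness. What remains of the cache of user $k$ is exactly the set of messages $U_{S,j}$ with $k\in S\setminus\{j\}$. Any delivery scheme thus solves the side-information problem of order $t+1$ with messages of $F/\binom Kt$ bits. By Lemma \ref{lem:sep}, its delay is at least $\binom K{t+1}G_{t+1}/\binom Kt=\frac{K-t}{t+1}G_{t+1}$.
\end{proof}

\section{Arbitrary Placements: Details}\label{sec:place}

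Write $D^*=D^*(N,M)$. We bound $D^*$ from below by turning an arbitrary caching scheme into a multicast code. The first lemma suffices for large caches.

\begin{lem}\label{lem:list}
$D^*\ge(1-\gamma)G_K$.
\end{lem}
\begin{proof}
Assume $M<N$. Map a common message of $(N-M)F-\sqrt F$ bits to a library by a uniformly random function. Run $N$ deliveries, in the $n$th of which all users request file $n$. Each user tries every possible cache content and obtains a list of at most $2^{MF}$ libraries. With high probability the list contains the true library. The library of any other message is uniform and independent of the list. So the expected number of false messages on the list is at most $2^{-\sqrt F}$. Hence $(N-M)G_K\le ND^*$.
\end{proof}

For small caches, we run the given scheme on many artificial libraries and send the cache contents that it requires over the network. Each library is known to a group of users, which lets us send these contents cheaply as coded multicasts.

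\begin{lem}\label{lem:sim}
Let $\alpha,\beta\ge1$ be integers with $s=\alpha+\beta-1\le K$, and put $K'=K-\beta+1$. Then
\begin{equation}\label{eq:sim}
\frac{N\alpha}{s}\,G_s\ \le\ \Big\lceil\frac{N\alpha}{K'}\Big\rceil D^*+\frac{MK'}{\beta}\,G_\beta .
\end{equation}
\end{lem}
\begin{proof}
Take a caching scheme with files of $f$ bits, duration $(D^*+o(1))f$ and vanishing error. We build a code for the side-information problem of order $s$.

\textbf{Libraries:} Split each $U_{S,k}$ into $\binom{s-1}{\beta-1}$ equal pieces $U_{B,T,k}$. There is one piece for each partition $S=B\cup T$ with $|B|=\beta-1$, $|T|=\alpha$ and $k\in T$. Put
\[
V_{B,T}=\bigoplus_{k\in T}U_{B,T,k}.
\]
Every user in $B$ knows $V_{B,T}$. A user $k\in T$ who receives $V_{B,T}$ recovers $U_{B,T,k}$, because it knows the other terms.

For each $B$ and each of the $K'!$ orderings $\pi$ of $[K]\setminus B$, place these users around a circle in the order $\pi$. Let $T_1,\dots,T_N$ be consecutive intervals of $\alpha$ users, starting at the first user and wrapping around as often as needed. This is possible since $\alpha\le K'$. Each user lies in at most $\rho=\lceil N\alpha/K'\rceil$ of the intervals.

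By symmetry, each $\alpha$-subset $T$ of $[K]\setminus B$ occurs as $T_n$ for exactly $NK'!/\binom{K'}{\alpha}$ pairs $(\pi,n)$. Cut $V_{B,T}$ into this many chunks of $f$ bits, one for each pair. The library $\mathcal W^{B,\pi}$ has as its $n$th file the chunk of $V_{B,T_n}$ assigned to $(\pi,n)$. Its files are independent and uniform, and the users in $B$ know all of them. Let $Z_k^{B,\pi}$ be the content that the given scheme would place at user $k$ for this library.

\textbf{Delivery Strategy:} First, for each $\beta$-subset $P$, multicast to $P$ the string
\[
\bigoplus_{k\in P}\big(Z_k^{P\setminus\{k\},\pi}\big)_{\pi},
\]
where the $K'!$ orderings are listed in a fixed order. Each such string has $K'!Mf$ bits. Second, run $\rho$ deliveries of the given scheme on each library $\mathcal W^{B,\pi}$. Choose the demands so that each user $k\notin B$ requests every file $n$ with $k\in T_n$. The remaining demands are arbitrary.

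\textbf{Correctness Proof:} Let $j,k\in P$ with $j\ne k$. Then $k\in P\setminus\{j\}$, so user $k$ knows $\mathcal W^{P\setminus\{j\},\pi}$. It can compute $Z_j^{P\setminus\{j\},\pi}$, whatever the placement function is. The first step therefore gives user $k$ the content $Z_k^{B,\pi}$ for all $B\not\ni k$ and all $\pi$. With these contents it decodes the deliveries of the second step. It obtains all $V_{B,T}$ with $k\in T$, and hence all its messages.

\textbf{Delay:} Let $\Lambda=\binom K{\beta-1}K'!f$. Since $\binom K\beta=\binom K{\beta-1}K'/\beta$, the total duration is
\[
\Big(\frac{MK'}{\beta}G_\beta+\rho D^*+o(1)\Big)\Lambda .
\]
The size parameter $F$ of the side-information problem is $\binom Ks$ times the length of one message, that is,
\[
F=\binom Ks\binom{s-1}{\beta-1}\frac{NK'!f}{\binom{K'}\alpha}=\frac{N\alpha}{s}\Lambda .
\]
Here we used $\binom{s-1}{\beta-1}=\frac\alpha s\binom s{\beta-1}$ and $\binom Ks\binom s{\beta-1}=\binom K{\beta-1}\binom{K'}\alpha$. Lemma \ref{lem:sep} now gives (\ref{eq:sim}).
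\end{proof}

Multicast delays appear on both sides of (\ref{eq:sim}). A suitable choice of parameters lets the left side absorb the last term.

\begin{lem}\label{lem:small}
Let $\gamma<1/16$, $\alpha=\lfloor4x\rfloor+1$ and $s=2\alpha-1$. Then $s\le K$ and
\begin{equation}\label{eq:key}
D^*\ge\frac{K-x}{4(\alpha+1)}\,G_s .
\end{equation}
\end{lem}
\begin{proof}
The integer $s$ satisfies $s\le8x+1<K/2+1$, so $s\le K$. Apply Lemma \ref{lem:sim} with $\beta=\alpha$, and put $y=K'/K$. Since $N\ge K'$, we have $\lceil N\alpha/K'\rceil\le N(\alpha+1)/K'$. Moreover, $\alpha/s\ge1/2$, $G_\alpha\le G_s$, and $\gamma K'/\alpha=xy/\alpha\le y/4$. Thus
\[
D^*\ge\frac{K'}{\alpha+1}\Big(\frac12-\frac y4\Big)G_s=\frac{K\big(1-(1-y)^2\big)}{4(\alpha+1)}\,G_s .
\]
Finally, $1-y=(\alpha-1)/K\le4\gamma$, so $(1-y)^2\le16\gamma^2\le\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:universal}]
Only the lower bound needs proof, and we may assume $M<N$. Write $x=t+\delta$ with $t$ an integer and $0\le\delta<1$. Let
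\[
R=(1-\delta)\frac{K-t}{t+1}+\delta\,\frac{K-t-1}{t+2}=\frac{(K+1)(t+2-\delta)}{(t+1)(t+2)}-1 .
\]

Suppose first that $\gamma\ge1/16$. Then $R\le\frac{K-x}{t+1}\le\frac{K-x}{x}\le16(1-\gamma)$. By (\ref{eq:mono}) and Lemma \ref{lem:list}, $\Dlay\le RG_K\le16D^*$.

Next let $\gamma<1/16$ and $x<1/4$, so that $\alpha=s=1$ in Lemma \ref{lem:small}. Using $G_2\le2G_1$ and (\ref{eq:key}),
\[
\Dlay\le(1-x)KG_1+x(K-1)G_1=(K-x)G_1\le8D^* .
\]

Finally let $\gamma<1/16$ and $x\ge1/4$. Then $s=2\lfloor4x\rfloor+1\ge t+2$, so $\Dlay\le RG_s$. The inequality of arithmetic and geometric means gives
\[
(x+\tfrac34)(t+2-\delta)\le(t+\tfrac{11}8)^2\le(t+1)(t+2).
\]
Together with $K-x\ge x+\frac12$, this yields
\[
R\le\frac{K-x+\frac14}{x+\frac34}\le\frac{K-x}{x+\frac12}.
\]
Since $4(\alpha+1)\le16(x+\frac12)$, inequality (\ref{eq:key}) gives $\Dlay\le16D^*$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:library}]
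Let $g=\lceil N/M\rceil\ge2$.

\textbf{Upper Bound:} We use a deterministic form of the placement in \cite{MNdec}. Split each file into equal subfiles $W_{n,\mathbf u}$ with $\mathbf u\in\mathbb Z_g^K$. User $k$ stores those with $u_k=0$. For $\mathbf v\in\mathbb Z_g^K$ and $i\in\mathbb Z_g\setminus\{0\}$, form
\[
X_{\mathbf v,i}=\bigoplus_{k:\,v_k=0}W_{d_k,\mathbf v+i\mathbf e_k},
\]
where $\mathbf e_k$ is the $k$th unit vector. A user $k$ with $v_k=0$ has cached every term except its own. So the packets with $v_k=0$ give user $k$ all its missing subfiles.

Fix $i$ and a coset $\{\mathbf v+j(1,\dots,1):j\in\mathbb Z_g\}$. Each user needs exactly one of the corresponding $g$ packets. This is a cacheless problem with $g$ files of $F/g^K$ bits. There are $(g-1)g^{K-1}$ such problems, so the cache fraction $1/g$ achieves delay $(1-1/g)D_0(g)$.

Apply this scheme to a fraction $\frac{1-\gamma}{1-1/g}\le1$ of each file, and store the rest at every user. The cache fraction becomes $\gamma$, and the delay becomes $(1-\gamma)D_0(g)$.

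\textbf{Lower Bound:} If $\gamma\ge1/16$, then $g\le16$. Broadcasting the library gives $D_0(g)\le16G_K$, and Lemma \ref{lem:list} finishes the proof.

Otherwise take $\alpha$ and $s$ from Lemma \ref{lem:small}. In the cacheless problem at most $\min(g,K)$ files are requested. First multicast the placement of \cite{MN} with $t=s-1$ for these files, and then run the layered delivery. By (\ref{eq:mono}),
\[
D_0(g)\le\Big(\min(g,K)+\frac Ks\Big)G_s .
\]
With (\ref{eq:key}), we obtain
\[
(1-\gamma)D_0(g)\le4\left[(\alpha+1)\min\Big(\frac gK,1\Big)+\frac{\alpha+1}{2\alpha-1}\right]D^* .
\]
It remains to show that the bracket is at most $7$. If $\alpha=1$, it is at most $4$. If $\alpha\ge2$, its second term is at most $1$, and its first term is at most $6$. Indeed, for $x<5/4$ we have $\alpha+1\le6$. For $x\ge5/4$ we have $g\le1/\gamma+1\le\frac{17K}{16x}$, so the first term is at most $\frac{17}{16}\cdot\frac{4x+2}{x}<6$.
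\end{proof}

\begin{rem}
These two proofs use $N\ge K$ only to bound the ceiling in Lemma \ref{lem:small}. If $N<K$ but $M\ge1$, then $N\alpha/K'\ge4$, and the ceiling is at most $\frac54N\alpha/K'$. Theorems \ref{thm:universal} and \ref{thm:library} then hold with the constants $20$ and $35$.
\end{rem}

\section{Conclusions}\label{sec:conc}

We have bounded the value of topology knowledge at the caches and at the internal nodes. With equal caches and $N\ge K$, adapting the placement to the network and coding jointly with the caches gain at most a factor of $16$. Up to a constant and the factor $1-M/N$, the caching problem is a cacheless problem with $\lceil N/M\rceil$ files. On a graph of depth $h$, replacing routing or linear coding over a fixed field by random coding over a large extension costs at most a factor of $h+1+o(1)$.

The results are asymptotic, and our constructions need very long files and, for Theorem \ref{thm:random}, very large fields. They relate $D^*$ to $G_s$ and $D_0(g)$ without evaluating these quantities. Two questions remain. The best constant in Theorem \ref{thm:universal} lies between $3/2$ and $16$. We also do not know whether the dependence on depth is necessary for worst-case demands, as it is for a prescribed demand vector.

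\section*{Appendix A: Converse Proof}

We prove Theorem \ref{thm:tight}. Interference will accumulate along chains of mixing nodes. Each server takes part in too many chains to cancel it in advance.

\textbf{Network:} Take a complete $\Delta$-ary tree of height $h$ as an index set. Each vertex $v$ has a server, with transmitted block $X_v$, and its own file $W_v$ in the library. All servers hold all files. For each leaf, let $v_0,v_1,\dots,v_h$ be the path from that leaf to the root, and build a chain of signals
\[
Y_0=X_{v_0},\qquad Y_j=a_jX_{v_j}+b_jY_{j-1}\quad(1\le j\le h).
\]
Different leaves have separate chains and coefficients. For $j\ge1$, $Y_j$ is the only output of a mixing node. Single-input nodes copy each $X_v$ to the chains that use it. They also copy each $Y_j$ to the next mixing node and to one user, who requests $W_{v_j}$. The depth is $h$. The routing $a_j=1$, $b_j=0$ serves these demands with delay $1$.

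\textbf{Lower Bound:} Suppose all $b_j\ne0$, and consider any code of duration $DF$ with vanishing error. Each $X_v$ and $Y_j$ has entropy at most $DF$. For one chain, let $C_j=(X_{v_i},W_{v_i})_{i>j}$. Fano's inequality gives $H(W_{v_j}\mid Y_j)=o(F)$. Given $X_{v_j}$, the blocks $Y_j$ and $Y_{j-1}$ determine each other. Hence, for $j\ge1$,
\begin{align*}
H(Y_j\mid C_j)&\ge H(W_{v_j}\mid C_j)+H(Y_j\mid C_j,W_{v_j})-o(F)\\
&\ge H(W_{v_j}\mid C_j)+H(Y_{j-1}\mid C_{j-1})-o(F).
\end{align*}
Also $H(Y_0\mid C_0)\ge H(W_{v_0}\mid C_0)-o(F)$, and $C_h$ is empty. Summing,
\begin{equation}\label{eq:chain}
DF\ge H(Y_h)\ge(h+1)F-\sum_{j=0}^{h-1}I(W_{v_j};C_j)-o(F).
\end{equation}

Now choose the leaf uniformly. Given $v_{j+1},\dots,v_h$, the collection $C_j$ is fixed, and $v_j$ is uniform among the $\Delta$ children of $v_{j+1}$. The files of these children are independent of one another and of the files in $C_j$. Therefore
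\[
\sum_{v\text{ child of }v_{j+1}}I(W_v;C_j)\le H(X_{v_{j+1}},\dots,X_{v_h})\le hDF .
\]
Averaging (\ref{eq:chain}) over the leaf and letting $F\to\infty$ gives $D\ge h+1-h^2D/\Delta$, that is,
\[
D\ge\frac{h+1}{1+h^2/\Delta}.
\]
This is at least $h+1-\epsilon$ for large $\Delta$. \hfill$\blacksquare$

\end{document}
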